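# How many like-minded volunteers can be satisfied? A dichotomy for fixed utility values on $K_r$-free conflict graphs, $r\ge4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Conflict free Fair Allocation, the agents must receive disjoint independent sets of a conflict graph, each worth at least $\eta$ to its owner. Gupta, Jain and Saurabh proved that the problem is fixed-parameter tractable on $K_r$-free graphs, with the number of agents and the bundle size as parameters. We ask when the number of agents can be left unbounded if all agents have the same utility function.

We answer this for every fixed target $\eta$ and every fixed finite set of utility values. Give the value $a$ the price $1/\lceil\eta/a\rceil$. If every minimal way of reaching $\eta$ with three or more jobs has total price at least $1$, then the problem is polynomial-time solvable on $K_r$-free graphs for every fixed $r$. Otherwise it is NP-complete on 3-colorable graphs. For unit utilities we give an algorithm that is fixed-parameter tractable in $\eta+r$. Equivalently, a maximum packing of $\eta$-cliques is fixed-parameter tractable in $\eta$ plus a given bound on the independence number. With two utility values that divide $\eta$, the problem is W[1]-hard in $\eta$, even on bipartite graphs.

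**Keywords:** Conflict free allocation · uniform utilities · dichotomy · clique packing · parameterized complexity.

## 1 Introduction

Picture a charity with a long list of tasks and a large pool of helpers. Each task is credited with a number of service hours, and a helper who collects enough hours earns a certificate. Some pairs of tasks cannot go to the same person. Can every helper earn a certificate? Suppose that each task is worth one or two hours, and that no four tasks are pairwise incompatible. We will see that the question can be answered in polynomial time if the certificate requires six hours, and that it is NP-complete if it requires five or seven.

This is an instance of max-min allocation under conflicts. Chiarelli et al. [6] studied the problem for a constant number of agents. Gupta, Jain and Saurabh [12] began its parameterized study, which was continued by Bandopadhyay et al. [2]. We consider the case of *uniform* utilities.

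> **Uniform Conflict free Fair Allocation (Uniform CFFA)**
>
> **Input:** A number $n$ of agents, a conflict graph $\mathcal H$ on a set $\mathcal I$ of $m$ jobs, a utility function $u\colon\mathcal I\to\mathbb N$, and a positive integer $\eta$.
>
> **Question:** Does $\mathcal H$ have $n$ pairwise disjoint independent sets, each of total utility at least $\eta$?

Two kinds of positive results in [12] lead to our question. The first concerns *independence friendly* classes, the hereditary classes in which large graphs have large independent sets. Every such class omits some clique $K_r$, and the class of all $K_r$-free graphs is independence friendly by Ramsey's theorem. On these classes the problem is fixed-parameter tractable (FPT) in $n$ plus the bundle size. The second kind allows any number of agents with uniform utilities. It covers two families of graphs in which every bundle has at most two jobs, so that a matching algorithm applies.

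> When do uniform utilities make the problem tractable on independence friendly classes, with no bound on the number of agents?

None of the restrictions can simply be dropped. With non-uniform utilities, the problem is NP-hard on edgeless graphs for $\eta=2$ [2, proof of Theorem 1]. On arbitrary graphs, unit utilities and $\eta=3$ give Triangle Packing in the complement. The utility values must also be restricted, since Uniform CFFA on edgeless graphs encodes 3-Partition [12].

The closest earlier work outside fair allocation concerns unit utilities. Bodlaender and Jansen [3] studied partitions into independent sets of bounded size. For a fixed size bound, that problem is polynomial-time solvable on bipartite graphs and can be NP-complete on interval graphs. Han and Treglown [13] gave algorithms for perfect packings under minimum degree conditions, and Bojikian and Kratsch [4] showed that clique packing is W[1]-hard in the clique-width. Fomin et al. [10] used the independence number as a parameter for Hamiltonicity, path covers and topological minors. We are not aware of an earlier polynomial-time algorithm for packing triangles under an arbitrary fixed bound on the independence number. Finally, Vu et al. [16] classify max-min allocation by small sets of permitted values, for non-identical agents without conflicts.

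### 1.1 Our Results and Methods

**Palettes and prices.** A *palette* is a pair $(U,\eta)$, where $U$ is a finite set of positive integers. An instance *has palette* $(U,\eta)$ if its target is $\eta$ and all its nonzero utilities lie in $U$. A *cover* is a multiset of values from $U$ with sum at least $\eta$. It is *minimal* if no proper submultiset is a cover. The *price* of a value $a$ is
$$p(a)=\frac1{\lceil\eta/a\rceil},$$
and the price of a multiset is the sum of the prices of its elements. Thus $p(a)$ is the share of one job in a bundle made only of jobs of value $a$.

**Definition 1.** A palette is *tame* if every minimal cover with at least three elements has price at least $1$. Otherwise it is *wild*.

**Theorem 1.** *Fix a palette $(U,\eta)$ and consider Uniform CFFA on instances with this palette.*

1. *If the palette is tame, then for every fixed $r$ the problem is solvable in polynomial time on $K_r$-free conflict graphs.*
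2. *If the palette is wild, then the problem is NP-complete on 3-colorable conflict graphs.*

For each fixed $r\ge4$, this classifies every palette on the class of $K_r$-free graphs.

**Corollary 1.** *Fix $r\ge4$ and $\eta$. On $K_r$-free graphs, Uniform CFFA is polynomial-time solvable if $\eta\le4$ and NP-complete if $\eta\ge5$. For every fixed $\eta$, it is polynomial-time solvable when all nonzero utilities divide $\eta$.*

*Proof.* Utilities may be capped at $\eta$. For $\eta\le4$, the only minimal covers with at least three elements are $\{1,1,1\}$ for $\eta=3$, and $\{1,1,1,1\}$ and $\{1,1,2\}$ for $\eta=4$. Each has price $1$. For $\eta\ge5$, the minimal cover $\{1,1,\eta-2\}$ has price $2/\eta+1/2<1$. If all values divide $\eta$, then the price of a cover is its sum divided by $\eta$, which is at least $1$. ∎

**Overview of Theorem 1.** For a tame palette, we compute a maximum weight matching with weights given by the prices, and extend it greedily. We prove that some optimal solution differs from the result in only a bounded number of bundles of size three or more. The proof moves an optimal solution towards ours by local exchanges. A single exchange may lose bundles, but the jobs it releases have enough total price to pay for the loss. By Ramsey's theorem, the jobs released by many exchanges can be regrouped into bundles with no waste. For a wild palette, a cover of price below $1$ lets us force every bundle to have the same mixed composition, and this is enough to encode Satisfiability.

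### 1.2 A closer look at the parameter $\eta$

The exponent of the algorithm in Theorem 1 depends on $r$ and $\eta$. Some dependence on $\eta$ is necessary unless FPT = W[1].

**Theorem 2.** *Uniform CFFA is W[1]-hard parameterized by $\eta$, even if the conflict graph is bipartite and there are only two utility values, both dividing $\eta$.*

For unit utilities, both dependencies can be removed from the exponent.

**Theorem 3.** *Given $r$, $\eta$ and a $K_r$-free graph on $m$ vertices, the maximum number of disjoint independent sets of size $\eta$ can be computed in time $f(r,\eta)\,m^{O(1)}$, for a computable function $f$. Hence, on $K_r$-free graphs, Uniform CFFA with unit utilities is FPT in $\eta+r$.*

In the complement, Theorem 3 says that Triangle Packing, and more generally $K_\eta$-packing, is FPT in $\eta$ plus a given bound on the independence number. The size of the packing is not a parameter.

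| Uniform utilities | Conflict graph | Complexity | Result |
|---|---|---|---|
| fixed tame palette | $K_r$-free, $r$ fixed | polynomial time | Thm. 1 |
| fixed wild palette | 3-colorable | NP-complete | Thm. 1 |
| two divisors of $\eta$ | bipartite | W[1]-hard in $\eta$ | Thm. 2 |
| unit | $K_r$-free | FPT in $\eta+r$ | Thm. 3 |

*Table 1. Our results. The number of agents is unbounded in every row.*

**Borrowed ideas.** Ramsey arguments for packings go back at least to Burr, Erdős and Spencer [5]. Searching near the optimum of a relaxation follows the pattern of proximity theorems in integer programming [7]. In Theorem 3, the correction of residues is a bounded-size relative of lattice-based absorption (see [13]). That proof also uses the path-merging argument for the Gallai–Milgram theorem [11] and color coding [1]. Splitting a graph into a few robust parts and a bounded exceptional set is also the strategy of [10], where robustness means high connectivity.

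**Conventions.** We delete jobs of utility $0$, and call $u(x)$ the *value* of job $x$. A *bundle* is an independent set whose values form a minimal cover, so it has at most $\eta$ jobs. A *packing* is a family of pairwise disjoint bundles. An instance is a yes-instance exactly when it has a packing of size $n$. We write $V(\mathcal F)$ for the union of a family $\mathcal F$, and $p(X)=\sum_{x\in X}p(u(x))$ for a set $X$ of jobs. We assume $r\ge2$ and put $R(r,\ell)=\binom{r+\ell-2}{r-1}$.

**Proposition 1 ([9]).** *In a $K_r$-free graph, any $R(r,\ell)$ vertices include an independent set of size $\ell$.*

## 2 Uniform CFFA: A polynomial-time algorithm for tame palettes

In this section the palette is tame and $\mathcal H$ is $K_r$-free. A job of value at least $\eta$ is a bundle by itself and lies in no other bundle. We count these jobs and remove them. We may then assume that $\eta\ge2$ and that all values are smaller than $\eta$.

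A bundle is a *pair* if it has two jobs, and *large* if it has more. It is *pure* if all its jobs have the same value. The *surplus* of a packing $\mathcal F$ is
$$\operatorname{sur}(\mathcal F)=\sum_{B\in\mathcal F}(1-p(B))=|\mathcal F|-p(V(\mathcal F)).$$
The definitions of price and tameness give the following.

**Observation 1.** *A pure bundle has surplus $0$. A large bundle has surplus at most $0$.*

We call a packing that consists of pairs a *matching*.

**Definition 2.** A packing $\mathcal Q$ is a *reference packing* if

- its pairs form a matching of maximum surplus among all matchings,
- its large bundles are pure, and
- $\mathcal I\setminus V(\mathcal Q)$ contains no pure bundle.

Such a packing can be found in polynomial time. Compute a matching of maximum surplus by the weighted matching algorithm [8], and add disjoint pure bundles for as long as possible. Any pairs added in the second step have surplus $0$, so the first condition is preserved. By Proposition 1, applied to each value separately, a reference packing leaves fewer than $\eta R(r,\eta)$ jobs uncovered.

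We first show how to regroup jobs without waste.

**Lemma 1.** *There is a computable number $N=N(r,\eta)$ with the following property. If $F_1,\dots,F_N$ are pairwise disjoint sets of at most $4\eta^2$ jobs each, then for some nonempty $J\subseteq[N]$, the set $\bigcup_{j\in J}F_j$ can be partitioned into exactly $\sum_{j\in J}p(F_j)$ pure bundles.*

*Proof.* Let $N'$ be obtained from $\eta!$ by applying the map $\ell\mapsto R(r,\ell)$ a total of $4\eta^2$ times, and let $N=\eta^{4\eta^2}N'$. Order the jobs of each $F_j$ arbitrarily. By the pigeonhole principle, $N'$ of the sets have the same sequence of values.

For each position $i$ in turn, apply Proposition 1 to the $i$-th jobs of the remaining sets, and keep a subfamily whose $i$-th jobs are independent. We end with $\eta!$ sets. At every position, their jobs form an independent set of $\eta!$ jobs of a single value $a$. Since $\lceil\eta/a\rceil$ divides $\eta!$, this set splits into pure bundles. Each pure bundle has price $1$, which gives the count. ∎

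The next lemma is the core of the algorithm.

**Lemma 2.** *There is a computable number $\gamma=\gamma(r,\eta)$ such that, for every reference packing $\mathcal Q$, there is a maximum-size packing $\mathcal O$ for which $\mathcal O\triangle\mathcal Q$ contains at most $\gamma$ large bundles.*

*Proof.* Among all maximum-size packings, choose $\mathcal O$ so that $|\mathcal O\cap\mathcal Q|$ is largest. Let $D$ be the graph whose nodes are the bundles of $\mathcal O\triangle\mathcal Q$, where two nodes are adjacent if they intersect. Each job lies in at most two nodes, one from each packing.

A *chain* is a component of the subgraph of $D$ induced by the pairs. Let $K$ be a chain with $t$ pairs. As $K$ is connected, at least $t-1$ jobs lie in two of its pairs. Hence at most two jobs lie in exactly one of its pairs, and we call these jobs *loose*. A large bundle of $D$ can meet $K$ only in a loose job, so $K$ is adjacent to at most two large bundles.

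Let $\mathcal M$ be the set of pairs of $\mathcal Q$. Then $(\mathcal M\setminus K)\cup(K\cap\mathcal O)$ is a matching. Since $\mathcal M$ has maximum surplus,
$$\operatorname{sur}(K\cap\mathcal Q)\ \ge\ \operatorname{sur}(K\cap\mathcal O).\tag{1}$$

Contract every chain to a single node. The resulting graph $D'$ has maximum degree at most $\eta$. Call a node of $D'$ *active* if it is a large bundle of $\mathcal Q$, or a chain that contains a pair of $\mathcal Q$.

For each active node $z$ we define an exchange. If $z$ is a chain, let $\mathcal K_z=\{z\}$. If $z$ is a large bundle, let $\mathcal K_z$ be the set of chains adjacent to it. Then:

- $\mathcal X_z$ consists of the pairs of $\mathcal Q$ in the chains of $\mathcal K_z$, together with $z$ itself if $z$ is a large bundle;
- $\mathcal Y_z$ consists of the pairs of $\mathcal O$ in the chains of $\mathcal K_z$, together with all large bundles of $\mathcal O$ that meet $V(\mathcal X_z)$;
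- $F_z=V(\mathcal Y_z)\setminus V(\mathcal X_z)$ is the set of jobs released when $\mathcal X_z$ replaces $\mathcal Y_z$.

Note that $\emptyset\ne\mathcal X_z\subseteq\mathcal Q\setminus\mathcal O$ and $\mathcal Y_z\subseteq\mathcal O\setminus\mathcal Q$. All these bundles belong to nodes within distance two of $z$ in $D'$.

**Claim 1.** *For every active node $z$:*

- *(a) every bundle of $\mathcal O$ that meets $V(\mathcal X_z)$ belongs to $\mathcal Y_z$;*
- *(b) $|F_z|\le4\eta^2$;*
- *(c) $p(F_z)\ge|\mathcal Y_z|-|\mathcal X_z|$.*

*Proof.* (a) For large bundles this holds by definition. A pair of $\mathcal O$ that meets a pair of $\mathcal X_z$ lies in the same chain as that pair. If $z$ is a large bundle, then a pair of $\mathcal O$ that meets $z$ lies in a chain adjacent to $z$.

(b) There are at most $\eta$ chains in $\mathcal K_z$. Their pairs contribute only loose jobs to $F_z$, so at most $2\eta$ jobs. The family $\mathcal Y_z$ has at most $\eta+2\eta$ large bundles, each with at most $\eta$ jobs. Finally, $2\eta+3\eta^2\le4\eta^2$.

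(c) Summing (1) over $\mathcal K_z$ and using Observation 1 gives $\operatorname{sur}(\mathcal X_z)\ge\operatorname{sur}(\mathcal Y_z)$. Therefore
$$p(F_z)\ \ge\ p(V(\mathcal Y_z))-p(V(\mathcal X_z))\ \ge\ |\mathcal Y_z|-|\mathcal X_z|.\qquad\diamond$$

**Claim 2.** *There are fewer than $N\eta^5$ active nodes.*

*Proof.* Suppose otherwise. A ball of radius four in $D'$ has at most $\eta^5$ nodes, so we can greedily choose $N$ active nodes at pairwise distance at least five. For these nodes, the families $\mathcal X_z\cup\mathcal Y_z$ are pairwise disjoint. Since $\mathcal O$ is a packing, the sets $F_z$ are pairwise disjoint too. Moreover, $F_z$ avoids $V(\mathcal X_{z'})$ for all chosen $z$ and $z'$. For $z=z'$ this holds by definition, and for $z\ne z'$ it follows from Claim 1(a).

By Lemma 1 and Claim 1(b), there is a nonempty set $J$ of chosen nodes such that $\bigcup_{z\in J}F_z$ has a partition $\mathcal P$ into $\sum_{z\in J}p(F_z)$ bundles. Put
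$$\mathcal O'=\Big(\mathcal O\setminus\bigcup_{z\in J}\mathcal Y_z\Big)\ \cup\ \bigcup_{z\in J}\mathcal X_z\ \cup\ \mathcal P.$$
By Claim 1(a) and the preceding paragraph, $\mathcal O'$ is a packing. By Claim 1(c), $|\mathcal O'|\ge|\mathcal O|$. But $\mathcal O'$ retains all of $\mathcal O\cap\mathcal Q$ and contains at least one further bundle of $\mathcal Q$. This contradicts the choice of $\mathcal O$. $\diamond$

Every large bundle of $\mathcal Q\setminus\mathcal O$ is an active node. Every large bundle of $\mathcal O\setminus\mathcal Q$ is either adjacent to an active node or contained in $\mathcal I\setminus V(\mathcal Q)$. Hence we may take $\gamma=(\eta+1)N\eta^5+\eta R(r,\eta)$. ∎

*Proof (of Theorem 1, part 1).* Compute a reference packing $\mathcal Q$. Enumerate all families obtained from its set of large bundles by deleting at most $\gamma$ members and adding at most $\gamma$ large bundles. There are $m^{O(\gamma\eta)}$ such families. For each one that is a packing, add a maximum-cardinality matching on the jobs it leaves uncovered. Keep the largest packing found.

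By Lemma 2, one of the enumerated families is exactly the set of large bundles of a maximum-size packing $\mathcal O$. The other bundles of $\mathcal O$ form a matching on the remaining jobs. So the algorithm finds a packing of size $|\mathcal O|$. ∎

## 3 Uniform CFFA: NP-hardness for wild palettes

We identify a multiset of values with its multiplicity vector in $\mathbb N^U$.

**Lemma 3.** *A wild palette has a minimal cover $c$, with at least three elements and at least two distinct values, that has the following property. For every $n$, if $c_1,\dots,c_n$ are covers and $c_1+\dots+c_n\le nc$ coordinatewise, then $c_1=\dots=c_n=c$.*

*Proof.* Let $c_0$ be a minimal cover with at least three elements and price below $1$, and let $U_0$ be its set of values. Among the covers that use only values of $U_0$, finitely many have the least price, because prices are positive. Let $c$ be the lexicographically smallest of these.

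The cover $c$ is minimal and has price below $1$. A cover that uses a single value has price at least $1$, so $c$ has two distinct values. If $c$ had only two elements, it would be a proper submultiset of $c_0$, contradicting the minimality of $c_0$.

Now let $\sum_i c_i\le nc$. Each $c_i$ uses only values of $U_0$, so its price is at least that of $c$. As prices are positive, it follows that $\sum_i c_i=nc$ and that every $c_i$ has the same price as $c$. Thus each $c_i$ is lexicographically at least $c$. Since their sum is $nc$, they all equal $c$. ∎

We reduce from a restricted form of Satisfiability. Call a CNF formula *indexed* if:

- each clause has a *sign* $\sigma\in\{+,-\}$, and all its literals have that sign;
- each clause has an *index* $j\in\{1,2\}$; and
- each variable occurs in at most one clause of any given sign and index.

**Observation 2.** *Satisfiability of indexed formulas is NP-hard.*

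*Proof.* Take any CNF formula. For a variable with $d$ occurrences, introduce variables $x_i,y_i$ for $i\in\mathbb Z_d$, with the index-1 clauses $(x_i\vee y_i)$ and $(\neg y_i\vee\neg x_{i+1})$. These clauses say that $x_{i+1}\Rightarrow\neg y_i\Rightarrow x_i$. They hold exactly when all the $x_i$ are equal and every $y_i$ is their negation. In the original clauses, replace the $i$-th occurrence by $x_i$ if it is positive and by $y_i$ if it is negative. The resulting clauses are positive, and we give them index 2. ∎

*Proof (of Theorem 1, part 2).* Membership in NP is clear. Let $c$ be the cover from Lemma 3. Let $a$ be a value of least positive multiplicity in $c$, and let $k$ be that multiplicity. List the elements of $c$ that differ from $a$ as $b_1,\dots,b_\ell$. They make up at least half of $c$, so $\ell\ge2$.

Take an indexed formula with $\nu$ variables and $\mu$ clauses, and set $n=2\nu+\mu$. The jobs form three sets $P^+$, $P^-$ and $W$. A *row* is a set of $\ell$ jobs whose $i$-th job has value $b_i$.

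- For each variable $x$ and each sign $\sigma$, put a row $B(x,\sigma)$ in $P^\sigma$.
- For each clause $C$ of sign $\sigma$, put a row $B(C)$ in $P^\sigma$.

The set $W$ consists of $n$ *groups*, each with $k$ jobs of value $a$. Every group has a *list*.

- Each variable $x$ has a group with list $B(x,+)\cup B(x,-)$.
- Each clause $C$, of sign $\sigma$ and index $j$, has a group. Its list consists of all jobs of $B(C)$ except the $j$-th, together with the $j$-th job of $B(x,\sigma)$ for every variable $x$ of $C$.
- There are $\nu$ *spare* groups, each with list $P^+\cup P^-$.

Every job of $P^+$ conflicts with every job of $P^-$. A job of $W$ conflicts with all jobs of $P^+\cup P^-$ outside the list of its group. There are no other conflicts. Thus $P^+,P^-,W$ is a proper 3-coloring, and the multiset of all values is $nc$.

**Claim 3.** *The formula is satisfiable if and only if there is a packing of size $n$.*

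*Proof.* Take a satisfying assignment. Join the group of a variable $x$ to $B(x,-)$ if $x$ is true, and to $B(x,+)$ otherwise. For a clause $C$ of sign $\sigma$ and index $j$, choose a variable $x$ that satisfies it. The group of $x$ has not taken $B(x,\sigma)$. Join the group of $C$ to $B(C)$, with the $j$-th job replaced by the $j$-th job of $B(x,\sigma)$. As the formula is indexed, no job is used twice.

In each of $P^+$ and $P^-$, the values of the unused jobs form a whole number of copies of $\{b_1,\dots,b_\ell\}$. There are $\nu$ copies in total, and we give one to each spare group. This yields $n$ bundles.

Conversely, take a packing of size $n$. By Lemma 3, the values of every bundle form the multiset $c$. Hence all jobs are used. Each bundle has exactly $\ell$ jobs outside $W$, and these lie entirely in $P^+$ or entirely in $P^-$.

For each variable $x$, fix a bundle $S_x$ that contains a job of its group. Then $S_x\setminus W$ is $B(x,-)$ or $B(x,+)$. Set $x$ to true in the first case and to false in the second.

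Let $C$ be a clause of sign $\sigma$, and let $S_C$ be a bundle that contains a job of its group. The list of $C$ has only $\ell-1$ jobs of $B(C)$, so $S_C$ contains a job of $B(x,\sigma)$ for some variable $x$ of $C$. The lists of $C$ and $x$ share only one job and $\ell\ge2$, so $S_C\ne S_x$. Therefore $S_x\setminus W\ne B(x,\sigma)$, which means that $x$ satisfies $C$. $\diamond$

The construction takes polynomial time, so the theorem follows. ∎

## 4 Uniform CFFA: Parameterized by $\eta$ and $r$

We give the hardness result first and the algorithm second.

### 4.1 W[1]-hardness for two divisors of the target

*Proof (of Theorem 2).* Deciding whether a bipartite graph $G$ with sides $A$ and $B$ contains $K_{k,k}$ is W[1]-hard in $k$ [14]. Add to $B$ a vertex adjacent to all of $A$. The question becomes whether $G$ has a biclique with $k$ vertices in $A$ and $k+1$ vertices in $B$. Add isolated vertices so that $|A|$ is an odd multiple of $k$ and $|B|$ is an odd multiple of $k+1$.

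Let $\mathcal H$ be the bipartite complement of $G$. Give value $k+1$ to the jobs of $A$ and value $k$ to the jobs of $B$, and put $\eta=2k(k+1)$. The total utility is a multiple of $\eta$. Let $n$ be the quotient.

In a packing of size $n$, all jobs are used and every bundle has utility exactly $\eta$. Since $k$ and $k+1$ are coprime, the numbers of jobs that such a bundle takes from $A$ and $B$ are $(2k,0)$, $(k,k+1)$ or $(0,2k+2)$. As $2k$ does not divide $|A|$, some bundle is of the middle kind, and it is the required biclique of $G$.

Conversely, such a biclique is a bundle. After its removal, the rest of $A$ splits into bundles of size $2k$, and the rest of $B$ splits into bundles of size $2k+2$. ∎

### 4.2 Proof of Theorem 3

For $\eta\le2$ the problem is trivial or a matching problem, so let $\eta\ge3$. The bundles are now the independent sets of size $\eta$. The palette is tame, and every bundle is large and pure. Consequently, *every* inclusion-maximal packing is a reference packing.

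In this subsection, *bounded* means bounded by a computable function of $r$ and $\eta$, and FPT time refers to the parameter $\eta+r$. Write $R=R(r,\eta)$.

We will divide all but a bounded number of jobs into fewer than $r$ regions. Each region can be packed almost completely even after a few deletions, and bundles that meet several regions are easy to find.

#### Flexible sets and links

A set $C$ of jobs is *$d$-flexible* if, for every set $X$ of at most $d$ jobs, some packing inside $C\setminus X$ leaves fewer than $\eta$ jobs of $C\setminus X$ uncovered. An independent set is $d$-flexible for every $d$.

For disjoint sets $C$ and $C'$, a *link from $C$ to $C'$* is a bundle with one job in $C$ and $\eta-1$ jobs in $C'$. The two sets are *$h$-linked* if there are $h$ disjoint links from $C$ to $C'$, or $h$ disjoint links from $C'$ to $C$.

**Lemma 4.** *Let $d^+=d+2r\eta^2$. Let $T$ be a tree of maximum degree at most $r$ whose nodes are disjoint $d^+$-flexible sets, and suppose that adjacent nodes are $d^+$-linked. Then the union of the nodes is $d$-flexible.*

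*Proof.* Delete a set $X$ of at most $d$ jobs. Root $T$ and process its non-root nodes, children before parents. When we process a node $C$ with parent $C'$, we remove fewer than $\eta$ links between them, so that the number of jobs left in $C$ becomes divisible by $\eta$.

To see that this is possible, note that at most $2r-2$ other tree edges touch $C$ or $C'$. So at most $d+(2r-2)\eta^2$ jobs of $C\cup C'$ have been deleted or removed, and at least $\eta$ of the $d^+$ disjoint links are intact. These links all have the same direction. Either each takes $1$ job from $C$, or each takes $\eta-1\equiv-1\pmod\eta$ jobs from $C$. Thus every residue can be corrected. No further job is removed from $C$ afterwards.

At the end, each node has lost at most $d+r\eta^2\le d^+$ jobs. By flexibility, the rest of each non-root node can be packed completely, and the rest of the root can be packed with fewer than $\eta$ jobs left over. Together with the removed links, these bundles form the required packing. ∎

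**Lemma 5.** *Given disjoint sets $C,C'$ and a positive integer $h$, in FPT time we can either certify that they are $h$-linked, or find a set $E$ of fewer than $2h\eta$ jobs with the following property. Every job of $C\setminus E$ has fewer than $R$ non-neighbors in $C'\setminus E$, and vice versa.*

*Proof.* While some unused job of $C$ has $R$ unused non-neighbors in $C'$, find $\eta-1$ independent jobs among these $R$ by brute force. They exist by Proposition 1. Mark the resulting link as used. Then start afresh with the roles of $C$ and $C'$ exchanged. If either run produces $h$ links, we are done. Otherwise, let $E$ be the set of jobs used in the two runs. ∎

In the first outcome, we say that $C$ and $C'$ *pass the $h$-test*.

#### Constructing the regions

With $\gamma$ from Lemma 2, set
$$d_0=\gamma\eta,\qquad d_1=d_0+2r\eta^2,\qquad d_2=d_1+2r\eta^2,\qquad L=\eta r(2d_2\eta+R).$$

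**Blocks.** While at least $R(r,L)$ jobs remain, take any $R(r,L)$ of them, find an independent set of size $L$ among them, and remove it. Call the removed sets *blocks*. Let $Z$ be the set of remaining jobs. Its size is bounded.

**Clusters.** Join two blocks by an edge if they pass the $d_2$-test. We claim that among any $r$ blocks, some two are joined. Suppose not, and delete the sets $E$ returned for all pairs of these blocks. Each block keeps at least $rR$ jobs, and every surviving job has fewer than $R$ surviving non-neighbors in each of the other blocks. We can then greedily pick pairwise adjacent jobs, one from each block. This is a $K_r$ in $\mathcal H$, a contradiction.

Start with every block as a one-node path, and concatenate two paths whenever an end of one is joined to an end of the other. When this stops, ends of different paths are not joined, so fewer than $r$ paths remain. The union of the blocks on a path is a *cluster*. By Lemma 4, every cluster is $d_1$-flexible.

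**Regions.** Join two clusters if they pass the $d_1$-test. The union of the clusters in a connected component is a *region*. By Lemma 4, applied to a spanning tree of the component, every region is $d_0$-flexible.

Call a job *exceptional* if it lies in $Z$, or in the set $E$ returned for two clusters of different regions. Call the other jobs *ordinary*. There are fewer than $r$ clusters, so the number of exceptional jobs is bounded. Let $\Gamma$ be the graph on the ordinary jobs in which two jobs are adjacent if they lie in different regions and do not conflict. By Lemma 5, $\Gamma$ has maximum degree less than $rR$.

#### Computing the optimum

Call a packing $\mathcal S$ a *seed* if it uses at most $d_0$ jobs outside $Z$. Define
$$\operatorname{val}(\mathcal S)=|\mathcal S|+\sum_{\text{regions }C}\left\lfloor\frac{|C\setminus V(\mathcal S)|}{\eta}\right\rfloor.$$

**Lemma 6.** *The maximum size of a packing equals the maximum of $\operatorname{val}(\mathcal S)$ over all seeds $\mathcal S$.*

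*Proof.* As the regions are $d_0$-flexible, every seed $\mathcal S$ extends to a packing of size $\operatorname{val}(\mathcal S)$.

For the other direction, split every block into bundles, which is possible because $\eta$ divides $L$. Add an inclusion-maximal packing inside $Z$. The result is a reference packing $\mathcal Q$. By Lemma 2, some maximum-size packing $\mathcal O$ satisfies $|\mathcal O\setminus\mathcal Q|\le\gamma$.

Let $\mathcal S$ consist of the bundles of $\mathcal O$ that are not contained in a single block. Each of them lies inside $Z$ or belongs to $\mathcal O\setminus\mathcal Q$, so $\mathcal S$ is a seed. Every other bundle of $\mathcal O$ lies in $C\setminus V(\mathcal S)$ for some region $C$. Hence $|\mathcal O|\le\operatorname{val}(\mathcal S)$. ∎

To find a best seed, we use perfect hash families.

**Proposition 2 ([1, 15]).** *Given $m$ and $\kappa$, one can construct in time $2^{O(\kappa)}m^{O(1)}$ a family of maps $[m]\to[\kappa]$ such that every subset of $[m]$ of size at most $\kappa$ is mapped injectively by some member.*

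**Lemma 7.** *A seed that maximizes $\operatorname{val}$ can be found in FPT time.*

*Proof.* Divide the jobs into *classes*. Each exceptional job is a class by itself, and the ordinary jobs of each region form one class. The number of classes is bounded. The numbers of jobs that a packing takes from the classes determine whether it is a seed, and they also determine $\operatorname{val}$.

A seed uses at most $\kappa=|Z|+d_0$ jobs. For each coloring of the jobs given by Proposition 2, *label* every job with its class and its color. The number of labels that occur is bounded. Let $\Lambda$ be a set of $\eta$ such labels. A bundle *fits* $\Lambda$ if the labels of its jobs belong to $\Lambda$ and, for each class, it has as many jobs of that class as $\Lambda$ has labels of that class. We do not require its jobs to have distinct labels.

We can find a bundle that fits $\Lambda$, or decide that none exists, in FPT time. Keep only the jobs with labels in $\Lambda$. The exceptional jobs of the bundle are prescribed by $\Lambda$. Check that they are independent, and delete their neighbors. If ordinary jobs are also required, there are two cases.

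- *They all come from one region.* We need an independent set of a given size, at most $\eta$, among the remaining ordinary jobs. If at least $R$ such jobs remain, search any $R$ of them. Otherwise, search all of them.
- *They come from at least two regions.* In $\Gamma$ they induce a complete multipartite graph with at least two parts. So they all lie within distance two of any one of them. As $\Gamma$ has bounded degree, we can try every subset of every ball of radius two.

Now enumerate all families of pairwise disjoint sets of $\eta$ labels, and look for a bundle that fits each member. If all are found, they form a packing, because their label sets are disjoint. Among the packings so obtained that are seeds, return one that maximizes $\operatorname{val}$.

Let $\mathcal S$ be a best seed. Some coloring is injective on $V(\mathcal S)$. For that coloring, the label sets of the bundles of $\mathcal S$ form one of the enumerated families, and each bundle fits its own label set. The algorithm therefore finds a packing that takes the same number of jobs from every class as $\mathcal S$ does. This packing is a seed with the same $\operatorname{val}$. ∎

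The regions are constructed in FPT time, so Lemmas 6 and 7 prove Theorem 3. ∎

## 5 Outlook

For uniform utilities and every fixed $r\ge4$, a single arithmetic condition on a fixed palette decides whether allocation to arbitrarily many agents on $K_r$-free graphs is polynomial-time solvable or NP-complete. Three questions remain open.

1. Our reduction for wild palettes creates triangles. Which wild palettes become tractable on triangle-free or bipartite conflict graphs?
2. For a fixed tame palette, can the exponent of the running time be made independent of $r$, as it is for unit utilities? Our bounds iterate Ramsey's theorem and are very large.
3. Does a similar dichotomy hold when the agents have a bounded number of different utility functions?

## References

1. N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM* 42 (1995).
2. S. Bandopadhyay, A. Banik, S. Gupta, P. Jain, A. Sahu, S. Saurabh, P. Tale. Conflict and fairness in resource allocation. arXiv:2403.04265.
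3. H. L. Bodlaender, K. Jansen. Restrictions of graph partition problems. Part I. *Theoret. Comput. Sci.* 148 (1995).
4. N. Bojikian, S. Kratsch. Tight bounds for clique-packing parameterized by clique-width. arXiv:2606.31873.
5. S. A. Burr, P. Erdős, J. H. Spencer. Ramsey theorems for multiple copies of graphs. *Trans. Amer. Math. Soc.* 209 (1975).
6. N. Chiarelli, M. Krnc, M. Milanič, U. Pferschy, N. Pivač, J. Schauer. Fair allocation of indivisible items with conflict graphs. arXiv:2003.11313.
7. W. Cook, A. M. H. Gerards, A. Schrijver, É. Tardos. Sensitivity theorems in integer linear programming. *Math. Program.* 34 (1986).
8. J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards* 69B (1965).
9. P. Erdős, G. Szekeres. A combinatorial problem in geometry. *Compositio Math.* 2 (1935).
10. F. V. Fomin, P. A. Golovach, N. Jedličková, J. Kratochvíl, D. Sagunov, K. Simonov. Path cover, Hamiltonicity, and independence number: an FPT perspective. *STOC* 2026; arXiv:2403.05943.
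11. T. Gallai, A. N. Milgram. Verallgemeinerung eines graphentheoretischen Satzes von Rédei. *Acta Sci. Math. (Szeged)* 21 (1960).
12. S. Gupta, P. Jain, S. Saurabh. How to assign volunteers to tasks compatibly? A graph theoretic and parameterized approach. arXiv:2309.04995.
13. J. Han, A. Treglown. The complexity of perfect matchings and packings in dense hypergraphs. *J. Combin. Theory Ser. B* 141 (2020).
14. B. Lin. The parameterized complexity of the $k$-biclique problem. *J. ACM* 65 (2018).
15. M. Naor, L. J. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. *FOCS* 1995.
16. T. N. A. Vu, T. T. Nguyen, K. Elbassioni, J. Rothe. Settling the computational complexity of max-min allocation with ternary valuations. arXiv:2610.05237.
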